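# On Translations from Few Regression Trees to Voting Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Every ensemble of regression trees can be translated in polynomial time into a weighted vote of classification trees, but the known translation may create one tree per leaf. In this paper, we study the cost of keeping the trees few, and the cost of giving them equal weights. For a fixed number $m\ge2$ of regression trees with $s$ leaves and logarithmic depth, both costs are determined up to polylogarithmic factors. The worst-case size of an equivalent weighted vote of few trees is $s^{\lceil m/2\rceil}$. The worst-case size of an equivalent random forest is $s^{(m+\lceil m/2\rceil)/2}$, which is $s^{3m/4}$ for even $m$. The latter is also the cost of turning soft voting into hard voting. We further show that no polynomial-space translation can limit the number of trees to $F(m)s^{1-\varepsilon}$, whatever the function $F$.

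## 1 Introduction

Tree ensembles aggregate the outputs of their trees in different ways. In gradient boosting, and in forests that average class probabilities, every leaf carries its own number. In AdaBoost [Freund and Schapire, 1997] and in the original random forests [Breiman, 2001], every tree casts a vote. The difference matters for eXplainable AI (XAI), since some explanations, such as majoritary reasons [Audemard *et al.*, 2022], are defined in terms of votes. Using them for a model of the first kind requires an equivalent model of the second kind.

De Colnet and Marquis [2023] showed that boosted regression trees (BRT) can be translated in quadratic time into weighted votes (BT), whereas a translation into unweighted votes (RF) can take exponential space. However, their translation replaces a tree by as many trees as it has distinct leaf values, and their separation uses a growing number of trees. Now, the number of trees is a key parameter for XAI: several explanation queries that are intractable in general become tractable when it is fixed [Bassan *et al.*, 2025]. The question addressed here is thus the following: *how large must a voting ensemble be to reproduce a few regression trees?*

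Consider, for instance, ten balanced regression trees with $s$ leaves each. They can be merged into one decision tree of size $s^{10}$, or split into about $10s$ small weighted trees. We show that about $s^5$ leaves are sufficient, and in the worst case necessary, for a weighted vote of logarithmically many trees. For an unweighted vote of any number of trees, the answer is about $s^{7.5}$.

Our results are summarized in Table 1. The two middle rows are the main contributions. The other two are easy and are given for comparison.

| Target model | Worst-case size | Propositions |
|---|---|---|
| A single decision tree | $\Theta(s^m)$ | 1, 8 |
| RF, any number of trees | $\widetilde\Theta\big(s^{(m+\lceil m/2\rceil)/2}\big)$ | 3, 11 |
| BT, at most $m\log s+2$ trees | $\widetilde\Theta\big(s^{\lceil m/2\rceil}\big)$ | 2, 9 |
| BT, any number of trees | $\widetilde\Theta(s)$ | see Section 2.2 |

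*Table 1: The cost of translating $m$ regression trees with $s$ leaves and depth $O(\log s)$, for every fixed $m\ge2$.*

The translations are described in Section 3. Section 4 presents the tool behind the two main lower bounds. It states that a bounded function on $\mathbb Z^m$ whose sign never opposes that of $y_1+\dots+y_m$ must vanish if it is a sum of functions of fewer than $m/2$ coordinates each. In Section 5, we use this fact to prove that the translations are optimal. Other related work is discussed in Section 6, and consequences for XAI in Section 7.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\sigma(y)$ for the sum of the coordinates of a vector $y$. Logarithms are in base 2. Throughout the paper, $m\ge2$ is fixed and
$$k=\lceil m/2\rceil .$$
Hidden constants may depend on $m$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log s$, whose exponents may depend on $m$.

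### 2.1 Tree-Based Models

**Trees.** Every internal node of a tree tests a Boolean variable, and no variable is tested twice on a path. Each path thus defines a *term*, that is, a conjunction of literals. The leaves of a *regression tree* are labelled by rationals, and those of a *classification tree* by $\pm1$. We write $T(a)$ for the label reached under the assignment $a$.

**Ensembles.** A classifier in BRT consists of regression trees $T_1,T_2,\dots$ and accepts $a$ when $\sum_iT_i(a)\ge0$. A classifier in BT consists of classification trees with rational weights $w_i$ and accepts $a$ when $\sum_iw_iT_i(a)\ge0$. The class RF is the case where all $w_i$ are 1, and DT is the case of a single tree.

**Soft voting.** A *soft-voting forest* has leaf labels in $[0,1]$ and accepts when their average is at least $1/2$. An affine change of the labels turns any classifier in BRT into such a forest, and conversely.

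### 2.2 Translations

A *translation* maps a classifier to an *equivalent* one, which accepts the same assignments. The *size* of an ensemble is its total number of leaves. We do not count the bits of the weights, which only strengthens the lower bounds.

A variant of the translation of de Colnet and Marquis [2023] gives the last row of Table 1. The indicator of a leaf at depth $D$ equals $(1+T)/2$ for a classification tree $T$ with $D+1$ leaves. So $m$ regression trees with $s$ leaves and depth $D$ yield a classifier in BT of size $O(Ds)$, made of up to $ms+1$ trees. Size $\Omega(s)$ is needed because the classifier may depend on $\Omega(s)$ variables.

## 3 Translations from Regression Trees

In this section, $C\in\mathrm{BRT}$ consists of $m$ trees with at most $s$ leaves and depth at most $D$, where $1\le D\le s$. All constructions run in polynomial time for fixed $m$.

The sum of two trees is computed by attaching a copy of the second to every leaf of the first and removing redundant tests. Merging the trees of $C$ in $r$ groups gives the following.

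**Proposition 1.** *For $r\in[m]$, $C$ is equivalent to an ensemble of $r$ regression trees of size $O(s^{\lceil m/r\rceil})$. In particular, it is equivalent to a decision tree of size at most $s^m$.*

For $r=2$, the leaf values can be replaced by ranks, as in the meet-in-the-middle method of Horowitz and Sahni [1974]. Let $T'$ compute the sum of the first $k$ trees and $T''$ the sum of the others. Then $T'$ has at most $s^k$ leaves, and $T''$ has $n\le s^{m-k}$ leaves. Number the leaves of $T''$ from 1 to $n$ by nonincreasing label. Let $\beta(a)$ be the number of the leaf reached in $T''$, and let $\alpha(a)$ count the leaves of $T''$ whose label is at least $-T'(a)$. Then
$$C\text{ accepts }a\iff\alpha(a)\ge\beta(a).$$
Moreover, $\alpha$ depends only on the leaf reached in $T'$.

**Proposition 2.** *$C$ is equivalent to a classifier in BT with at most $m\log s+2$ trees and size $O(s^k\log s)$.*

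*Proof.* Write $\alpha$ and $\beta$ with $\lfloor\log n\rfloor+1$ bits. Relabel $T'$ to get a tree $T'_j$ that returns $1$ if bit $j$ of $\alpha$ is set, and $-1$ otherwise. Define $T''_j$ likewise from $\beta$. Then $\sum_j2^j(T'_j-T''_j)=2(\alpha-\beta)$. ∎

Without weights, ranks have to be written in unary. We therefore compare them only coarsely and handle the close pairs separately. Such a use of buckets appears in [Matoušek, 1991].

**Proposition 3.** *$C$ is equivalent to a random forest of size $O(\sqrt D\,s^{(m+k)/2})$.*

*Proof.* Let $g\ge1$ be an integer. For each $1\le j\le n/g$, take a copy of $T'$ that votes $1$ exactly when $\alpha\ge jg$, and a copy of $T''$ that votes $-1$ exactly when $\beta\ge jg$. These trees have total size $O(s^m/g)$, and their votes add up to $2(\lfloor\alpha/g\rfloor-\lfloor\beta/g\rfloor)$. When this number is nonzero, it has the right sign and one more vote cannot overturn it.

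It remains to add one tree that is correct when $\lfloor\alpha/g\rfloor=\lfloor\beta/g\rfloor$. For each leaf of $T'$, at most $g$ leaves of $T''$ satisfy this equality. Attach to that leaf the union of the paths of $T''$ leading to them, and label their ends with the correct votes. Every branch that leaves these paths ends at once with an arbitrary vote. This tree has size $O(s^kgD)$. Taking $g=\lceil(s^{m-k}/D)^{1/2}\rceil$ gives the result. ∎

## 4 Sums of Low-Order Functions

One could hope to improve both translations by splitting the trees into three groups, or into many overlapping groups of fewer than $k$ trees. In this section, we show that this forces exponentially large values.

Let $\mathcal A$ be a family of subsets of $[n]$. A function $\Phi$ on a product of $n$ sets is an *$\mathcal A$-sum* if $\Phi=\sum_{A\in\mathcal A}\Phi_A$, where $\Phi_A$ depends only on the coordinates in $A$. It has *order less than $c$* if this holds for the family of all sets of size less than $c$.

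Suppose that the $n$ sets consist of integers and contain 0. Let $y^B$ be $y$ with the coordinates outside $B$ set to 0. By Möbius inversion, $\Phi$ is the sum over $B\subseteq[n]$ of the functions
$$\Phi^{[B]}(y)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\Phi(y^{B'}).$$
Hence $\Phi$ is an $\mathcal A$-sum if and only if $\Phi^{[B]}=0$ for every $B$ contained in no member of $\mathcal A$. It follows that a bounded $\mathcal A$-sum has a decomposition with bounded summands. It also follows that pointwise limits of $\mathcal A$-sums, possibly defined on growing domains, are $\mathcal A$-sums.

**Proposition 4.** *Suppose that $A\cup B\ne[n]$ for all $A,B\in\mathcal A$. Let $\Phi:\mathbb Z^n\to\mathbb R$ be a bounded $\mathcal A$-sum such that $\sigma(y)\Phi(y)\ge0$ for all $y$. Then $\Phi=0$.*

*Proof.* We use induction on $n\ge1$. If some coordinate belongs to no member of $\mathcal A$, then changing it gives $\sigma$ either sign without changing $\Phi$, so $\Phi=0$. This covers $n=1$. We may thus assume that every coordinate belongs to some member. By the hypothesis on $\mathcal A$, every member then misses at least two coordinates.

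Let $v=e_i-e_j$ be a difference of two distinct unit vectors. We claim that, for every $y$,
$$\lim_{N\to\infty}\frac1N\sum_{t=1}^N\Phi(y+tv)=0.\tag{1}$$
Take bounded summands $\Phi_A$. By a diagonal argument, every increasing sequence of values of $N$ has a subsequence along which the corresponding averages of every $\Phi_A$ converge at every $y$. Call the limits $\Psi_A$. By boundedness, they are invariant under translation by $v$, so they depend on $y_i$ and $y_j$ only through $y_i+y_j$. If $A$ misses $i$ or $j$, then $\Psi_A$ is independent of that coordinate, hence of both.

Now view $y_i+y_j$ as a single coordinate, which belongs to the image of $A$ only if $A$ contains both $i$ and $j$. No two of these images cover the $n-1$ coordinates. The function $\sum_A\Psi_A$ is bounded, and it satisfies the sign condition because $\sigma(v)=0$. By induction it vanishes, which proves (1).

When $\sigma(y)\ne0$, no two summands in (1) have opposite signs. So, for such $y$, (1) also holds with $|\Phi|$ in place of $\Phi$.

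Write $\mathcal A=\{A_1,\dots,A_p\}$. If $u_l\in\mathbb Z^n$ is supported outside $A_l$ for every $l$, then
$$\sum_{I\subseteq[p]}(-1)^{|I|}\,\Phi\Big(y+\sum_{l\in I}u_l\Big)=0,\tag{2}$$
since taking a difference along $u_l$ cancels $\Phi_{A_l}$.

Fix $y$ with $\sigma(y)\neq0$ and fix $\varepsilon>0$. We choose $u_1,\dots,u_p$ in turn, with $u_l=t(e_i-e_j)$ for two distinct $i,j\notin A_l$. Apply (1) for $|\Phi|$ to the finitely many points $y'=y+\sum_{l'\in I}u_{l'}$ with $I\subseteq[l-1]$. It shows that some $t$ gives $|\Phi(y'+u_l)|\le\varepsilon$ for all these points at once. Then (2) yields $|\Phi(y)|\le2^p\varepsilon$. Thus $\Phi$ vanishes wherever $\sigma\ne0$.

Finally, if $\sigma(y)=0$, apply (2) with unit vectors $u_l$. All points other than $y$ have a positive sum, so $\Phi(y)=0$. ∎

Since $2(k-1)<m$, Proposition 4 applies to functions of order less than $k$ on $\mathbb Z^m$. We need a finite version that tolerates errors. For $\eta\ge0$, call $\Phi$ *$\eta$-aligned* if $\Phi(y)\ge-\eta$ when $\sigma(y)>0$ and $\Phi(y)\le\eta$ when $\sigma(y)<0$. Let $\|\Phi\|=\max_y|\Phi(y)|$.

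**Proposition 5.** *There is an integer $L\ge1$, depending only on $m$, such that every $\eta$-aligned function $\Phi$ of order less than $k$ on $\{-L,\dots,L\}^m$ satisfies $|\Phi(0)|\le\frac12\max(\|\Phi\|,L\eta)$.*

*Proof.* Otherwise there is a counterexample $\Phi_L$ for every $L$. After scaling, $\|\Phi_L\|\le1$, the function $\Phi_L$ is $(1/L)$-aligned, and $|\Phi_L(0)|>1/2$. Some subsequence converges pointwise on $\mathbb Z^m$, and its limit contradicts Proposition 4. ∎

This factor of two can be gained repeatedly, at the price of only $2L$ new integers each time. Let $R=mL+1$ and
$$H_b=\{0\}\cup\{tR^j: t\in\mathbb Z,\ |t|\le L,\ 0\le j<b\}.$$
Note that $|H_b|\le2Lb+1$.

**Proposition 6.** *Every $\eta$-aligned function $\Phi$ of order less than $k$ on $H_b^m$ satisfies $|\Phi(0)|\le\max(2^{-b}\|\Phi\|,L\eta)$.*

*Proof.* Let $M_j$ be the maximum of $|\Phi|$ on $H_j^m$. Fix $j<b$ and a point $z\in H_j^m$ that attains $M_j$. We let $z$ play the role of the origin at the next scale. Define $\iota:\{-L,\dots,L\}^m\to H_{j+1}^m$ by
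$$\iota(y)_i=\begin{cases}z_i&\text{if }y_i=0,\\ y_iR^j&\text{otherwise.}\end{cases}$$
This map acts coordinatewise, so $\Phi\circ\iota$ has order less than $k$. Moreover,
$$|\sigma(\iota(y))-R^j\sigma(y)|\le\sum_i|z_i|<R^j,$$
so $\Phi\circ\iota$ is $\eta$-aligned. As $\iota(0)=z$, Proposition 5 gives $M_j\le\frac12\max(M_{j+1},L\eta)$. Combining these $b$ inequalities gives the result. ∎

The threshold at $k$ is sharp. Consider the integer-valued functions on $H_b^m$ that are nonnegative exactly when $\sigma\ge0$. The ranks of Section 3 give one that is a sum of two functions of at most $k$ coordinates, with values polynomial in $b$. If such a function $\Phi$ has order less than $k$, then Proposition 6 gives $\|2\Phi+1\|\ge2^b$.

## 5 Optimality of the Translations

All our hard classifiers follow one pattern, in which no two nodes of the ensemble test the same variable. Let $H$ be a finite set of integers containing 0. The tree $T_i$ starts with a *top tree*, whose leaves are called *hubs* and form a set $\Omega_i$. Each hub $x_i$ is the root of a balanced *bottom tree* with one leaf for every $y_i\in H$. The leaf $(x_i,y_i)$ has label
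$$y_i+\theta_i(x_i),\qquad\text{where }|\theta_i(x_i)|<1/m.$$
So the classifier accepts when $\sigma(y)>0$ and rejects when $\sigma(y)<0$.

The hubs allow us to pass from size to order. They act like the selector variables of Krause and Pudlák [1997].

**Proposition 7.** *Suppose that $|\Omega_i|\ge K$ for all $i$. Let $c\in[m]$, and let $C'$ be any tree ensemble of size less than $K^c/\binom mc$. One can choose a hub in each $T_i$, and assign all variables outside the $m$ chosen bottom trees, so that:*

- *every $T_i$ reaches its chosen hub;*
- *every path of $C'$ consistent with the assignment tests variables from fewer than $c$ of the chosen bottom trees.*

*Proof.* Choose the hubs independently and uniformly, and set the variables on the paths leading to them accordingly. Set all other variables outside the chosen bottom trees uniformly at random.

Consider a root-to-leaf path of $C'$ that tests variables from $p$ bottom trees of $T_i$. It meets the chosen one with probability at most $p/K$. In that case, its literals in the other $p-1$ bottom trees all hold with probability at most $2^{1-p}$. Both things happen with probability at most $p2^{1-p}/K\le1/K$, independently for different $i$. So the path violates the second condition with probability at most $\binom mcK^{-c}$. A union bound concludes the proof. ∎

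After such a restriction, fix for every $i$ and every $y_i\in H$ an assignment of the $i$th chosen bottom tree that leads to $y_i$. A tree is a linear combination of the terms of its paths. Hence every tree of $C'$ becomes a function of order less than $c$ on $H^m$.

### 5.1 Comparing BRT and DT

**Proposition 8.** *For $s\ge2$, there are $m$ regression trees with at most $s$ leaves and depth $O(\log s)$ such that, for every $r\in[m]$, every equivalent ensemble of $r$ regression trees has size $\Omega(s^{\lceil m/r\rceil})$.*

*Proof.* Take $H=\{-1,0\}$, $\theta_i=0$, and balanced top trees with $K=\lfloor s/2\rfloor$ hubs. The classifier accepts exactly when $y=0$. Let $c=\lceil m/r\rceil$, and suppose that an equivalent ensemble is small enough for Proposition 7 to apply. At $y=0$, its $r$ paths meet at most $r(c-1)<m$ chosen bottom trees. So some $y_i$ can be changed without affecting its output, a contradiction. ∎

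### 5.2 Comparing BRT and BT

**Proposition 9.** *For all $r,s\ge2$, there are $m$ regression trees with at most $s$ leaves, depth $O(\log s)$ and integer labels of $O(r\log r)$ bits, such that every equivalent classifier in BT with at most $r$ trees has size*
$$\Omega\left(\Big(\frac{s}{r\log r}\Big)^{k}\right).$$

*Proof.* Let $b=\lfloor\log((r+2)!)\rfloor+1=O(r\log r)$. Take $H=H_b$, $\theta_i=0$, and balanced top trees with $K=\lfloor s/|H_b|\rfloor$ hubs. If $K=0$, the statement is trivial.

Let $C'\in\mathrm{BT}$ be equivalent and have at most $r$ trees. We use a classical consequence of Cramer's rule [Muroga *et al.*, 1961]: every threshold function on $\{-1,1\}^r$ is the sign of a nowhere vanishing affine form with integer coefficients of absolute value at most $(r+1)!$. So some affine combination $P$ of the trees of $C'$ satisfies $1\le|P|\le(r+2)!$ and is positive exactly on the accepted assignments.

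If $C'$ had size less than $K^k/\binom mk$, Proposition 7 would turn $P$ into a $0$-aligned function of order less than $k$ on $H_b^m$. Proposition 6 would then give $1\le2^{-b}(r+2)!<1$. ∎

Thus Proposition 2 is optimal up to polylogarithmic factors, and allowing $s^{o(1)}$ trees does not lower the exponent. Furthermore, a polynomial translation cannot avoid creating almost as many trees as there are leaves in an input tree.

**Proposition 10.** *Let $0<\varepsilon<1$, let $c>0$, and let $F$ be any function. No translation from BRT to BT maps, for all $m$ and $s$, every ensemble of $m$ trees with at most $s$ leaves and bit length $\ell$ to an ensemble with at most $F(m)s^{1-\varepsilon}$ trees and size at most $F(m)\ell^c$.*

*Proof.* Fix $m$ with $\varepsilon k>2c$, and apply Proposition 9 with $r=\lceil F(m)s^{1-\varepsilon}\rceil$ and $s$ large. The input has bit length $O(s^2)$, while the output has size $\widetilde\Omega(s^{\varepsilon k})$. ∎

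### 5.3 Comparing BRT and RF

**Proposition 11.** *For every large enough $s$, there are $m$ regression trees with at most $s$ leaves, depth $O(\log s)$ and labels of $O(\log s)$ bits, such that every equivalent random forest has size $\widetilde\Omega(s^{(m+k)/2})$.*

The proof confronts two estimates for the margin of the forest at $y=0$. Proposition 6 implies that a small forest has a small average margin there. On the other hand, we choose the $\theta_i$ so that they create many near-ties, which a small forest can resolve only if its average margin is large.

**The classifier.** Let $K$ be large, $Z=\lceil\log^2K\rceil$, $b=\lceil(m+1)\log K\rceil$ and $H=H_b$. Let $q_i$ be the $i$th prime, and let $K_i=q_i^{n_i}$ be its least power that is at least $K$. Set
$$\Omega_i=\{x\in K_i^{-1}\mathbb Z:-Z\le x<Z\},\qquad\theta_i(x)=\frac{x}{2mZ}.$$
At $y=0$, the classifier accepts exactly when $\sigma(x)\ge0$.

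For $0\le l\le n_i$, the *cells of level $l$* are the classes of $\Omega_i$ modulo $q_i^l/K_i$. The cells of level $n_i+1$ are the singletons. Cells of one level have equal sizes, and each non-singleton cell splits into $q_i$ or $2Z$ cells of the next level. The top tree performs these splits in order, each one by a balanced binary tree. This use of reversed digits in coprime bases is borrowed from [Halton, 1960].

The hubs under any node of the top tree form a disjoint union of at most $2Z$ cells. Each $T_i$ has depth $O(\log K)$, labels of $O(\log K)$ bits, and $O(K\log^3K)$ leaves. We can therefore take $K=\Theta(s/\log^3s)$.

Two intermediate results are needed. The first expresses an arbitrary term through the nodes of a tree. For a node $v$, let $1_v$ be the indicator of the set of leaves under $v$.

**Proposition 12.** *Let $T$ be a tree whose nodes test distinct variables, and let $t$ be a term over these variables. For a node $v$, let $\varphi(v)$ be the probability that a uniform assignment reaching $v$ satisfies $t$. Then, on the leaves, $\varphi=\sum_vc_v1_v$ with $\sum_v|c_v|\le5$.*

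*Proof.* Call a node *marked* if its variable occurs in $t$. The children of an unmarked node $v$ have value $\varphi(v)$. A marked node $v$ has a child $v^+$ of value $2\varphi(v)$ and a child $v^-$ of value 0. So, on the leaves,
$$\varphi=\varphi(\mathrm{root})+\sum_{v\text{ marked}}\varphi(v)(1_{v^+}-1_{v^-}).$$
For a marked node $v$, let $p(v)\ge1$ count the marked nodes that are not strict ancestors of $v$. Then $\varphi(v)\le2^{-p(v)}$. Every marked strict ancestor of $v$ has a larger value of $p$, so at most $j$ marked nodes have $p(v)=j$. The absolute values of the coefficients thus add up to at most $1+2\sum_{j\ge1}j2^{-j}=5$. ∎

The second result says that near-ties of both signs are evenly spread. Let $\Omega=\Omega_1\times\dots\times\Omega_m$, and let $\mathbb E$ denote the uniform average over $\Omega$. A *box* is a product of cells, and its *measure* is $\mu(B)=|B|/|\Omega|$. Set
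$$\tau=K^{-k},\qquad\delta=K^{-(m-k)/2},$$
$$\kappa(t)=\delta^{-2}\,t\,e^{-\pi t^2/\delta^2},\qquad\psi(x)=\kappa(\sigma(x))\prod_{i=1}^me^{-\pi x_i^2/Z}.$$
Note that $\delta\le K^{-1/2}$, that $|\psi|=O(1/\delta)$, and that $\psi(x)$ has the sign of $\sigma(x)$.

**Proposition 13.** *We have $\mathbb E|\psi|=\Omega(Z^{-m})$. Moreover, every box $B$ satisfies $|\mathbb E[\psi1_B]|=\widetilde O(\delta(\mu(B)+\tau))$.*

*Proof.* Let $N_0=\prod_iK_i$, so that $|\Omega|=(2Z)^mN_0$. By the Chinese remainder theorem, as $x$ ranges over $\Omega\cap[0,1)^m$, the fractional part of $\sigma(x)$ takes every value $j/N_0$ in $[0,1)$ exactly once. For at least $\delta N_0/2$ points, it lies in $[\delta,2\delta]$. Subtract $\lfloor\sigma(x)\rfloor$ from the first coordinate of each of them. We obtain distinct points of $\Omega$ with $\sigma\in[\delta,2\delta]$ and all coordinates in $[-m,m]$. At these points $\psi=\Omega(1/\delta)$, which proves the first claim.

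Now let $B=B_1\times\dots\times B_m$, and let $I$ be the set of indices of its non-singleton cells. For $i\in I$, the cell $B_i$ is the part in $[-Z,Z)$ of a coset of $p_i^{-1}\mathbb Z$, where $p_i\ge1$ is a power of $q_i$. Let $N=\prod_{i\in I}p_i\le|B|$. Since $1/(\delta K^m)=\delta\tau$, it suffices to prove
$$\Big|\sum_{x\in B}\psi(x)\Big|=\widetilde O(\delta N+1/\delta).\tag{3}$$
This is clear when $I$ is empty. Otherwise, replace each $B_i$ with $i\in I$ by its whole coset. By the Gaussian decay, the sum changes by at most $K^{O(1)}e^{-\pi Z}=K^{-\omega(1)}$. By Fourier inversion, the new sum is $\int\widehat\kappa(\xi)\prod_iG_i(\xi)\,d\xi$, where
$$|\widehat\kappa(\xi)|=\delta|\xi|e^{-\pi\delta^2\xi^2},\qquad G_i(\xi)=\sum_{x\in B_i}e^{-\pi x^2/Z}e^{2\pi\sqrt{-1}\,\xi x}.$$
For $i\notin I$ we have $|G_i|\le1$. For $i\in I$, Poisson summation gives
$$|G_i(\xi)|\le p_i\sqrt Z\sum_{j\in\mathbb Z}e^{-\pi Z(\xi-jp_i)^2}.$$
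This is always $O(p_i\sqrt Z)$, and it is $K^{-\omega(1)}$ unless $\xi$ is within $1/4$ of a multiple of $p_i$. If $\xi$ is that close to a multiple of every $p_i$, then all these multiples equal the integer nearest to $\xi$. By coprimality, that integer is a multiple of $N$. As $\int|\widehat\kappa|=O(1/\delta)$, the left side of (3) is at most
$$K^{-\omega(1)}+O(NZ^{m/2})\sum_{j\in\mathbb Z}\int_{jN-1/4}^{jN+1/4}|\widehat\kappa(\xi)|\,d\xi .$$
The integral for $j=0$ is $O(\delta)$. Since $|\widehat\kappa(\xi)|=O(e^{-2\delta|\xi|})$, the other integrals add up to $O(\sum_{j\ge1}e^{-\delta jN})=O(1/(\delta N))$. This proves (3). ∎

*Proof of Proposition 11.* Consider an equivalent random forest of size $S$. We may assume that $S\le K^m$. Twice the sum of its votes, plus one, is at least 1 on accepted assignments and at most $-1$ on the others. Let $P(x,y)$ be the average of this quantity over the assignments that lead every $T_i$ to its leaf $(x_i,y_i)$. These assignments are all in the same class, so $P$ has the same property.

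The trees $T_i$ have disjoint variables. We split every path of the forest into $m$ terms accordingly, and apply Proposition 12 to each of them. Literals on any other variables only contribute a factor of at most 1. This gives
$$P=\sum_{v=(v_1,\dots,v_m)}c_v\prod_i1_{v_i},\qquad\sum_v|c_v|\le S':=5^m(2S+1),\tag{4}$$
where $v_i$ ranges over the nodes of $T_i$. For large $K$ we have $S'\le2^b$. Let $Q(x)=P(x,0)$.

*The average margin is small.* Call a tuple $v$ *deep* if at least $k$ of its nodes lie strictly below hubs. Call it *active at $x$* if its product in (4) is nonzero at $(x,y)$ for some $y$. A deep tuple fixes at least $k$ hubs, so it is active at a fraction at most $\tau$ of the points $x$. Let $\eta(x)$ be the sum of $|c_v|$ over the deep tuples active at $x$. Then $\mathbb E\eta\le S'\tau$.

For fixed $x$, the tuples that are not deep contribute a function of $y$ of order less than $k$. This function is bounded by $S'$. It is within $\eta(x)$ of $P(x,\cdot)$, hence $\eta(x)$-aligned. Proposition 6 gives $|Q(x)|\le1+(L+1)\eta(x)$, so
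$$\mathbb E|Q|=O(1+S\tau).\tag{5}$$
Setting $y=0$ in (4) and splitting nodes into cells also expresses $Q$ as a combination of boxes:
$$Q=\sum_Bc_B1_B,\qquad\sum_B|c_B|\le(2Z)^mS'=\widetilde O(S).\tag{6}$$

*Removing the large boxes.* Call a box *large* if its measure is at least $\tau$. Let $E_{i,l}$ be the operator that averages coordinate $i$ over its cells of level $l$, with $E_{i,-1}=0$. For a vector of levels $\lambda$, define
$$E_\lambda=\prod_iE_{i,\lambda_i},\qquad\Delta_\lambda=\prod_i(E_{i,\lambda_i}-E_{i,\lambda_i-1}).$$
Since the levels are nested, the $\Delta_\lambda$ are orthogonal projections onto mutually orthogonal spaces, and $E_\lambda=\sum_{\lambda'\le\lambda}\Delta_{\lambda'}$.

Let $\Lambda$ be the set of level vectors whose boxes are large. It is closed downwards and has $O(\log^mK)$ elements. Hence $\sum_{\lambda\in\Lambda}\Delta_\lambda$ is an orthogonal projection that fixes the indicator of every large box. Let $\psi_0$ be the image of $\psi$ under this projection.

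The function $\psi_0$ is a signed sum of at most $2^m|\Lambda|$ functions $E_\lambda\psi$ with $\lambda\in\Lambda$. Each of them is bounded by $\widetilde O(\delta)$ by Proposition 13, so $\|\psi_0\|=\widetilde O(\delta)$. It follows that every box satisfies
$$|\mathbb E[(\psi-\psi_0)1_B]|=\widetilde O(\delta\tau).\tag{7}$$
Indeed, the left side is zero for a large box. For any other box, we use Proposition 13 and the bound on $\|\psi_0\|$.

*Conclusion.* We have $\psi Q\ge|\psi|$ at every point. By Proposition 13 and by (5), (6) and (7),
$$\Omega(Z^{-m})\le\mathbb E[\psi Q]=\mathbb E[\psi_0Q]+\mathbb E[(\psi-\psi_0)Q]\le\widetilde O(\delta+S\delta\tau).$$
Since $\delta\le K^{-1/2}$, the first summand on the right is negligible. Therefore $S=\widetilde\Omega(1/(\delta\tau))=\widetilde\Omega(K^{(m+k)/2})$. ∎

## 6 Other Related Work

The cost of merging an ensemble into a single tree has been studied for depth [Vidal and Schiffer, 2020] and for size [Komusiewicz *et al.*, 2023]. The first row of Table 1 is in line with these results. Akutsu *et al.* [2023] examine how large the trees become when the majority function is represented by fewer voting trees. Emine *et al.* [2024] give algorithms that remove trees from an ensemble while preserving its predictions. None of these works bounds the cost of replacing leaf values by votes.

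Large weights are known to be necessary in several related settings. Goldmann *et al.* [1992] proved the lower bound that de Colnet and Marquis use to separate BT from RF. The last step of our proof of Proposition 11 is a correlation argument of the kind they employ. Beigel [1994] showed that low-degree polynomials may need exponential weights to represent a linear threshold function, and the repeated doubling in Proposition 6 follows his scheme. In both works, the number of summands grows.

Closest to Section 4, Long and Servedio [2014] showed that linear forms can need exponential weights even on Hamming balls of constant radius. This corresponds to sums of functions of one coordinate. Proposition 6 reaches every number of coordinates below $m/2$, which is best possible.

The condition that no two sets cover all coordinates is known in secure computation [Hirt and Maurer, 2000]. The exponent $\lceil m/2\rceil$ also appears in the lower bound of Erickson [1999] for $m$-SUM in restricted linear decision trees. Our proofs use neither result.

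## 7 Conclusion & Perspectives

We have determined the exponent of the optimal translation from a fixed number of shallow regression trees into each of the tree-based voting models. For even $m$, it is $m$ for a decision tree, $3m/4$ for a random forest, and $m/2$ for a weighted vote of few trees.

These results have two consequences for XAI. First, although BRT and BT are polynomially equivalent, Proposition 10 shows that the equivalence cannot preserve a small number of trees. Algorithms that exploit this parameter are better designed for regression trees directly.

Second, when the trees are few, weights on leaves are much harder to remove than weights on trees. A classifier in BT with $m$ trees becomes a random forest at the price of a factor that depends only on $m$, by the bound of Muroga *et al.* [1961]. In contrast, Proposition 11 shows that a soft-voting forest can need a hard-voting forest of size $\widetilde\Omega(s^{3m/4})$, even when its probabilities have only $O(\log s)$ bits.

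Three questions remain open. The constant $L$ comes from a compactness argument, so our lower bounds do not cover values of $m$ that grow quickly with $s$. For trees of unrestricted depth, the bounds for few-tree BT remain tight, but those for RF differ by the factor $\sqrt D$ of Proposition 3. Finally, when $s^\gamma$ trees are allowed for some $0<\gamma<1$, Propositions 2 and 9 place the optimal exponent between $(1-\gamma)k$ and $k$, and we do not know its value.
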